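# Does Level-1 Network Reconstruction Under the Network Multispecies Coalescent Need a Tree of Blobs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gene trees disagree when species hybridize, and the network multispecies coalescent is the standard model of this disagreement. Dai and Molloy recently showed that the cycles of a level-1 network on $n$ species can be recovered consistently from $k$ gene trees in $O(nk\log n)$ time, provided the tree of blobs is supplied. We remove both the proviso and the logarithmic factor. Our algorithm, NetDT, runs in $O(nk)$ time, linear in the size of its input. It recovers a binary, semi-directed, level-1 network up to its 2-cycles, its 3-cycles, and the hybrids of its 4-cycles. Given complete, error-free gene trees under independent inheritance, it is statistically consistent for generic parameters. It succeeds with probability at least $1-\epsilon$ from $O(\delta^{-2}\log(n/\epsilon))$ gene trees, where $\delta>0$ is a margin between quartet concordance factors. This number is optimal in the worst case, even if the tree of blobs is known. With an oracle for displayed quartets, NetDT takes optimal $O(n\log n)$ time, improving on $O(n^2)$. Finally, for networks without 3-cycles, an $O(n^2k\log n)$-time variant is consistent at every parameter value, including anomalous ones.

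**Keywords and phrases** Phylogenetic Networks, Tree of Blobs, Quartets, Network Multispecies Coalescent, Sample Complexity

## 1 Introduction

The history of a group of hybridizing species is a network. Under the Network Multispecies Coalescent (NMSC) [19], the network generates gene trees that conflict because of both reticulation and incomplete lineage sorting. Many reconstruction methods summarize these trees by *quartet concordance factors (qCFs)*, the frequencies of the three unrooted topologies on four species. SNaQ [17], NANUQ [2], and NANUQ+ [3] tabulate all qCFs, at a cost of $O(n^4k)$ for $n$ species and $k$ genes.

Dai and Molloy [11] avoid this table. Their method, NetCS, reconstructs the cycles of length at least 5 in a level-1 network. It is statistically consistent and takes $O(nk\log n)$ time in its fast mode (Corollary 1 in [11]). However, it must be given the *tree of blobs (TOB)*, in which each cycle is contracted to a vertex, and the authors single out the TOB as the main remaining obstacle. Among TOB methods, TINNiK [1] uses all qCFs, while TOB-QMC [10] and ECToBlob [15] contract edges of a resolved tree that must be estimated first. The running time reported for TOB-QMC is $O(n^3k)$.

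The closest combinatorial result is due to Frohn *et al.* [13]. They reconstruct a level-1 network without its TOB, up to the features that quartets cannot detect, from $O(n\log n)$ exact quartet queries in $O(n^2)$ time. Answering their queries from qCFs computed on demand would take $O(n^2+nk\log n)$ time. To our knowledge, this is the best end-to-end bound obtainable from earlier work.

We prove the following for binary level-1 networks and complete, error-free gene trees. The target is always the network up to 2-cycles, 3-cycles, and the hybrids of 4-cycles.

1. With exact quartet queries, $O(n\log n)$ time suffices (Theorem 1).
2. With gene trees and no TOB, $O(nk)$ time and $O(\delta^{-2}\log(n/\epsilon))$ genes suffice for error probability $\epsilon$. Here $\delta$ is a qCF margin that is positive for generic parameters (Theorem 2 and Corollary 1).
3. For networks without 3-cycles, genericity can be dropped at the price of $O(n^2k\log n)$ time. The margin is then replaced by an explicit function of the shortest edge and the smallest inheritance probability (Theorem 3).
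4. Both sample bounds are optimal in the worst case, even for methods that are given the TOB (Theorem 4).

Like [13], we insert one taxon at a time. The difference is that we maintain a *displayed tree* rather than a network. This tree only grows, even when a new hybrid closes a long cycle, and one stored quartet per cycle is enough to navigate it. The stored quartets play a role similar to the distinguishing sets of [13].

Several other ingredients are borrowed. Insertion through a balanced search structure is classical for trees [8], and we use the top trees of [4]. Errors are absorbed by the backtracking walk of Feige *et al.* [12], which Brown and Truszkowski [9] applied to tree reconstruction from noisy quartets. Sample bounds were previously given for species trees [16], for two of the three steps of NetCS [11], and for level-1 networks under a sequence model without lineage sorting [14].

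Section 2 gives background, and Section 3 presents NetDT. Section 4 treats anomalous quartets and the lower bound, and Section 5 concludes.

## 2 Background

**Phylogenetic Networks.** Throughout, $N$ is a binary, semi-directed, level-1 network on a set $S$ of $n\ge4$ taxa. It arises from a rooted binary network by discarding everything above the lowest stable ancestor of $S$, suppressing that vertex, and keeping directions only on reticulation edges. Its cycles are vertex-disjoint, and each has one hybrid vertex. We allow 2-cycles. A 3-cycle is a *triangle*, and a longer cycle is *large*.

**Blobs and Blocks.** A *blob* is a cycle or an internal vertex on no cycle. Contracting all blobs and suppressing degree-2 vertices gives the TOB. Deleting a blob partitions $S$ into *blocks*. Any three taxa lie in three different blocks of exactly one blob, their *median blob*. We write a cycle as $u_0,\dots,u_{m-1}$ with hybrid $u_0$, and write $P_i$ for the block attached at $u_i$. Thus $P_0$ is the *hybrid block*.

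The **reduced network** $\widetilde N$ consists of the TOB, the circular order of the blocks of each large cycle, and the hybrid block of each cycle of length at least 5. It includes everything that NetCS takes as its input tree or returns.

**Displayed Trees and Quartets.** Choosing one reticulation edge in each cycle and deleting the other gives a *displayed tree* $D$. Its restriction to $Y\subseteq S$ is $D|_Y$. In $D$, the blocks of a cycle hang off a path in the order $P_0,P_1,\dots,P_{m-1}$ or $P_1,\dots,P_{m-1},P_0$.

A 4-set of taxa is **cyclic on** a cycle $C$ if it meets four blocks of $C$, including $P_0$. It is **treelike** if it is cyclic on no cycle. Every 4-set is either split into two pairs by a cut edge or spread over four blocks of one cycle. Hence all displayed trees agree on a treelike set. If $h\in P_0$ and $a,b,c$ lie in three other blocks in this order, then $D$ displays $ha|bc$ or $hc|ab$, according to its choice at $C$. The non-displayed quartet $hb|ac$ pairs opposite taxa.

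A cycle is **visible** in $Y$ if some 4-subset of $Y$ is cyclic on it. Binary trees are determined by their quartets, so
$$D|_Y=D'|_Y\iff D\text{ and }D'\text{ make the same choice at every cycle visible in }Y.\tag{1}$$

A **query** on a 4-set returns its one or two displayed quartets. Queries determine $\widetilde N$ [6, 13]. We use the following local form of this known fact, proved in Appendix A.

▶ **Lemma 1.** *The queries on the 4-subsets of $R\subseteq S$ determine the set of trees $D|_R$. For each cycle visible in $R$, they also determine its cyclic sets in $R$, the partition of $R$ by its blocks, and their circular order. They determine its hybrid block if $R$ meets at least five blocks. For $|R|\le8$, all of this takes constant time.*

**Model and Data.** The data are $k$ independent, unrooted, binary gene trees on all of $S$. They are drawn from the NMSC on $N$ with independent inheritance and one lineage per taxon, as in the theorems of [11]. Non-reticulation edges have positive length, and inheritance probabilities lie in $(0,1)$. The expected qCF of a quartet $s$ is $\mathbb P(s)$.

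Let $f>0$ be a lower bound on the lengths of internal non-reticulation edges, and let $\gamma\in(0,1/2]$ be a lower bound on the inheritance probabilities. Put
$$\Delta=\gamma(1-e^{-f}).$$
For a given cycle, let $\lambda$ be the inheritance probability of $u_1\to u_0$, and let $t$ be the length of the cut edge at $u_0$. For $1\le i\le j\le m-1$, let $z_{ij}=e^{-d}$, where $d$ is the length of the path $u_i,\dots,u_j$.

A 4-set is **exposed** on a cycle if two of its taxa lie in $P_0$ and the others lie in $P_i$ and $P_j$ with $0<i<j$. Exposed sets are treelike, and they induce the $3_2$-cycles of [2, 6]. The next lemma collects standard computations [2, 6, 17], which we derive in Appendix A.

▶ **Lemma 2.**

*(a) Let $h\in P_0$, $a\in P_i$, $b\in P_j$, $c\in P_l$ with $0<i<j<l$. Then $\mathbb P(hb|ac)=(\lambda z_{ij}+(1-\lambda)z_{jl})/3$. The values $\mathbb P(ha|bc)$ and $\mathbb P(hc|ab)$ exceed this by $\lambda(1-z_{ij})$ and $(1-\lambda)(1-z_{jl})$, respectively.*

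*(b) The two non-displayed quartets on a treelike set $Q$ have equal qCFs. Let $g(Q)$ be the qCF of the displayed quartet minus this common value. If $Q$ is not exposed, then $g(Q)\ge1-e^{-f}$. If $Q$ meets $P_i,P_j,P_l,P_r$ with $0<i<j<l<r$, then $g(Q)=1-z_{jl}$.*

*(c) If $Q$ is exposed with indices $i<j$, then $g(Q)\ge1-e^{-t}\theta_{ij}$, where*
$$\theta_{ij}=\lambda^2z_{1i}+(1-\lambda)^2z_{j,m-1}+\lambda(1-\lambda)(3-z_{ij})\le 5/4 .$$

**Assumptions and Identifiability.** As in [11], let $\pi$ be the least difference between a displayed and a non-displayed qCF on a cyclic set. Lemma 2(a) gives $\pi\ge\Delta$. NetCS relies on one of two hypothesis tests, T3 or cut, and we define a margin for each:
$$\delta_{\rm T3}=\min\Big\{\pi,\ \min_{Q\text{ treelike}}g(Q)\Big\},$$
$$\delta_{\rm cut}=\min\Big\{\pi,\ \min_{Q\text{ treelike}}|g(Q)|,\ \min_{Q\text{ cyclic}}|\mathbb P(s_Q)-\mathbb P(s'_Q)|\Big\}.$$
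Here $s_Q,s'_Q$ are the displayed quartets on $Q$, and an empty minimum is 1.

An exposed set can be *anomalous*, meaning $g(Q)\le0$ [5]. The margin $\delta_{\rm T3}$ is positive exactly when no set is anomalous. Adapting Proposition 10 in [2], call a cycle **safe** if $m=2$, or $|P_0|=1$, or $t\ge f+\ln(5/4)$. By Lemma 2(c), a set exposed on a safe cycle has $g(Q)\ge1-e^{-f}$. Therefore
$$\delta_{\rm T3}\ge\Delta\quad\text{if all cycles are safe.}\tag{2}$$

For every level-1 topology, $\delta_{\rm cut}>0$ outside a parameter set of measure zero. Indeed, the differences defining it are analytic in the parameters, and by Lemma 2 none vanishes identically.

## 3 Methods

NetDT has the following input and output.

- **Input:** $k$ gene trees on $S$, an error bound $\epsilon\in(0,1)$, and a choice of rule (T3 or cut)
- **Output:** an estimate of the reduced network $\widetilde N$

It is not told the TOB, $f$, $\gamma$, or either margin. We first describe it in terms of queries and then explain how gene trees answer them. Running times refer to the word RAM.

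### 3.1 Growing a Displayed Tree

Taxa are inserted in a fixed order, starting from the tree on the first three. Let $Y$ be the set inserted so far and $T$ the current tree on $Y$. An internal vertex $v$ has three *branches*, each consisting of an edge at $v$ and everything beyond that edge. We store one *representative* leaf from each branch. Later insertions leave these in their respective branches.

We say that $v$ *belongs to* the median blob of its representatives. If $T=D|_Y$ and $Y$ meets $j\ge3$ blocks of a cycle, then the vertices belonging to that cycle form a path with $j-2$ vertices. We maintain the following invariant.

> **(I)** $T=D|_Y$ for some displayed tree $D$. Each cycle $C$ visible in $Y$ has one *certificate*, consisting of a set $Q_C\subseteq Y$ cyclic on $C$ and the quartet $T|_{Q_C}$. A vertex is *marked* exactly when it belongs to a visible cycle, and it then points to that cycle's certificate.

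Let $x$ be the next taxon. An edge of $T$ is **valid** if attaching $x$ to it gives the restriction of a displayed tree. A branch is **open** if it contains a valid edge. The **hull** is the smallest subtree containing all valid edges.

▶ **Lemma 3.** *Assume (I). At most one cycle is visible in $Y\cup\{x\}$ but not in $Y$.*

*(a) If there is none, exactly one edge is valid.*

*(b) If there is one, say $C$, exactly two edges are valid. The hull is a path whose inner vertices are precisely the vertices belonging to $C$. The representatives of any inner vertex, together with $x$, are cyclic on $C$. The vertex created by attaching $x$ to a valid edge belongs to $C$.*

**Proof.** If $C$ becomes visible, then $Y$ meets at least three blocks of $C$, and $x$ lies in a block that $Y$ misses. Suppose the same holds for a second cycle $C'$. Let $B$ be the block of $C$ in the direction of $C'$, and let $B'$ be the block of $C'$ in the direction of $C$. Then $B\cup B'=S$. Since $Y$ is contained in neither block, it meets both. But $x$ lies in one of them, a contradiction.

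By (1), the trees $D|_{Y\cup\{x\}}$ with $D|_Y=T$ correspond bijectively to the choices at newly visible cycles. This gives the number of valid edges.

In case (b), let $v$ have representatives $a,b,c$. It is an inner vertex of the hull exactly when the two extensions of $T$ differ on $\{x,a,b,c\}$, that is, when this set is cyclic on $C$. If so, $v$ belongs to $C$.

Conversely, let $v$ belong to $C$. Then $x,a,b,c$ lie in four different blocks, so the set is cyclic if $x\in P_0$. If $x\notin P_0$, then $Y$ meets $P_0$. As $C$ is not visible in $Y$, the set $Y$ meets only three blocks. Hence one of $a,b,c$ lies in $P_0$, and the set is again cyclic.

Finally, $Y\cup\{x\}$ meets one more block of $C$ than $Y$ does. The path belonging to $C$ therefore gains a vertex, which must be the new one. ◀

A single query at $v$ can mislead, because a displayed quartet may come from a displayed tree that disagrees with $T$. The certificate excludes such trees.

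▶ **Lemma 4.** *Assume (I). The open branches at any internal vertex can be found with at most 70 queries and constant additional time.*

**Proof.** Let $v$ have representatives $a,b,c$. We claim that the branch containing $a$ is open if and only if some displayed tree $D'$ displays $xa|bc$ and, when $v$ is marked, agrees with its certificate.

If the branch is open, a displayed tree realizing a valid edge in it serves as $D'$. Conversely, take such a $D'$, and take $D$ with $D|_Y=T$. If $\{x,a,b,c\}$ is treelike, then $D$ also displays $xa|bc$, so the branch is open.

Otherwise the set is cyclic on the median blob $C$ of $a,b,c$. Let $D''$ make the choice of $D'$ at $C$ and the choices of $D$ elsewhere. Then $D''$ displays $xa|bc$. If $C$ is not visible in $Y$, then $D''|_Y=T$ by (1). If $C$ is visible, then $v$ is marked and $D,D'$ agree on $Q_C$. They therefore make the same choice at $C$, so $D''=D$. In both cases the branch is open.

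The condition in the claim involves only $x,a,b,c$ and at most four certificate taxa. Lemma 1 decides it for all three branches with at most $\binom84=70$ queries. ◀

**Algorithm 1** Taxon Insertion Algorithm.

1. Find an edge of the hull with Algorithm 2.
2. From this edge, follow open branches in both directions to list the whole hull.
3. Attach $x$ to an end edge of the hull, creating a vertex $w$. One representative of $w$ is $x$. For each old neighbor $u$ of $w$, take $u$ itself if it is a leaf, and otherwise a representative of $u$ from a branch not containing $w$.
4. If the hull has inner vertices, form a certificate from $x$ and the representatives of one of them. Mark $w$ and all inner vertices with it.
5. Otherwise, for each marked neighbor of $w$, apply Lemma 1 to the union of its set $Q_C$ and the representatives of $w$. If these representatives lie in three different blocks of $C$, mark $w$ with that certificate.

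All free choices in steps 3–5 are resolved by a fixed order on taxa, vertices, and edges. The resulting state thus does not depend on which hull edge step 1 finds.

### 3.2 Searching with Backtracking

A *boundary vertex* of a subtree $K$ of $T$ is a vertex of $K$ incident to an edge outside $K$. A *cluster* is a subtree with at least one edge and at most two boundary vertices. A *top tree* is a rooted binary tree of clusters. Its root is $T$, its leaves are the edges of $T$, and each non-leaf cluster is the edge-disjoint union of its two children.

By Theorem 1 in [4], a top tree of height at most $H=O(\log n)$ can be maintained deterministically under edge insertions and deletions. Each update takes $O(\log n)$ time and $O(\log n)$ joins and splits of clusters. Attaching a taxon takes four updates. For each boundary vertex of a cluster, we record which of its edges lie in the cluster, at constant cost per join.

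Call a cluster *good* if it contains an edge of the hull. We say that it *passes* if, at each of its boundary vertices, some open branch begins with an edge of the cluster. We imagine an infinite chain of copies below each leaf of the top tree.

**Algorithm 2** Hull Search Algorithm.

Start at the root and repeat the following step $L$ times.

1. If the current cluster does not pass, move to its parent.
2. If it passes and is a single edge, move to its next copy.
3. If it passes and is not a single edge, move to its first child if that child passes, and to its second child otherwise.

Return the current cluster.

By Lemma 4, a step makes at most $4\cdot70=280$ queries. A step is *faulty* if any of its queries is answered incorrectly. Inconsistent answers are resolved arbitrarily.

▶ **Lemma 5.** *Assume (I) and $L\ge2H+2$. If at most $L/4$ steps are faulty, Algorithm 2 returns an edge of the hull.*

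**Proof.** We first show that, with correct answers, a cluster $K$ passes exactly when it is good. A branch is open exactly when it contains a hull edge. If $K$ contains a hull edge, then at every boundary vertex the branch containing that edge begins in $K$, because $K$ is connected.

Suppose $K$ contains no hull edge. The hull is connected, so it lies in one component of $T$ minus the edges of $K$. This component contains exactly one vertex of $K$. That vertex is a boundary vertex, and all of its open branches begin outside $K$.

Now follow the potential argument of [12]. On the path from the root to the current node, excluding the root, let $\Phi$ be the number of good nodes minus the number of other nodes. A step that is not faulty either retreats from a node that is not good or advances to a good node, so it increases $\Phi$ by 1. A faulty step decreases $\Phi$ by at most 1. At the end, $\Phi\ge L/2\ge H+1$.

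Ancestors of good nodes are good, so the node at depth $H+1$ on the final path is good. It is a copy of a single hull edge, as are all nodes below it. ◀

▶ **Theorem 1.** *Given exact queries on a binary, semi-directed, level-1 network $N$, NetDT with $L=2H+2$ returns $\widetilde N$ deterministically in $O(n\log n)$ time. Only $O(n)$ of its queries are made outside Algorithm 2.*

**Proof.** We check that Algorithm 1 preserves (I). By Lemmas 3–5, it attaches $x$ to a valid edge. Old certificates and marks remain correct. In case (b) of Lemma 3, step 4 marks exactly the vertices of the newly visible cycle. In case (a), only $w$ can need a new mark. If $w$ belongs to a visible cycle, the vertices of that cycle form a path with at least two vertices. Hence $w$ has a neighbor marked with its certificate, and step 5 marks $w$ correctly.

When $Y=S$, the visible cycles are the large cycles, so contracting each marked path gives the TOB. A path with $m-2$ vertices lists the $m$ blocks of its cycle in circular order, except that the two blocks at each end are unordered. The hybrid block is one of these four end blocks.

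Take a representative from each end block and, if $m\ge5$, from one middle block. The cycle is visible in this set, so Lemma 1 gives the circular order of these taxa. For $m=4$, nothing more is needed. For $m\ge5$, it identifies the hybrid block and shows which block of each end pair lies next to the middle blocks. This determines $\widetilde N$.

It remains to count the cost. Each search and each top tree update takes $O(\log n)$ time. Steps 2–5 take $O(1+r)$ further time and queries, where $r$ is the number of inner vertices of the hull. By Lemma 3, these vertices were unmarked and now become marked permanently. The values of $r$ therefore sum to at most $n-2$. The final extraction takes $O(n)$ time and queries. ◀

This time is optimal, since $\Omega(n\log n)$ queries are necessary even for trees [13].

### 3.3 Answering Queries from Gene Trees

Fix a threshold $\tau$ and a sample of gene trees. For a 4-set $Q$, let $p_1\ge p_2\ge p_3$ be the observed qCFs, belonging to quartets $s_1,s_2,s_3$. The **call** on $Q$ is

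- $-s_3$ if $p_2-p_3>\tau$;
- otherwise $+s_1$ if $p_1-p_2>\tau$;
- otherwise $0$.

The *T3 rule* answers a query with $\{s\}$ on call $+s$, and with the two quartets other than $s$ on call $-s$. The *cut rule* is the same, except that it answers $\{s\}$ on call $-s$ when $p_1-p_2\le\tau$. Both answer arbitrarily on call $0$.

The sample is *accurate* on $Q$ if all three observed qCFs are within $\tau/2$ of their expectations. By Hoeffding's inequality, a sample of $r$ gene trees is inaccurate on a fixed $Q$ with probability at most
$$6e^{-r\tau^2/2}.\tag{3}$$

▶ **Lemma 6.** *Suppose that the sample is accurate on $Q$.*

*(a) If $Q$ is cyclic and $\pi>2\tau$, the call is $-s$ for its non-displayed quartet $s$.*

*(b) If $Q$ is treelike with displayed quartet $s$, the call is $+s$, $-s$, or $0$. It is $+s$ if $g(Q)>2\tau$.*

*(c) Each rule answers the query correctly if its margin exceeds $2\tau$.*

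**Proof.** Equal expected qCFs are observed at most $\tau$ apart. Expected qCFs more than $2\tau$ apart are observed more than $\tau$ apart, in the same order. This gives (a) and the last claim of (b).

A quartet named in a call is observed more than $\tau$ away from both others. It is therefore not one of two quartets with equal expected qCFs, which completes (b).

Part (c) follows for the T3 rule. For the cut rule, note also that a cyclic set has $p_1-p_2>\tau$, whereas a treelike set with $g(Q)<-2\tau$ has call $-s$ and $p_1-p_2\le\tau$. ◀

Reading all gene trees for every query would cost $O(nk\log n)$. Instead, each search reads each gene tree only a constant number of times. Set
$$L=\max\{2H+2,\ \lceil32\ln(2n/\epsilon)\rceil\},\qquad \kappa=\lfloor k/L\rfloor,\qquad \tau=\sqrt{20/\kappa}.$$
Form $L$ disjoint batches of $\kappa$ gene trees. Step $j$ of every search uses batch $j$, and all other queries use the full sample. NetDT stops without output if $k<L$, if wrong answers make an operation impossible, or if it exceeds the time budget of a correct run.

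▶ **Theorem 2.** *Under the model of Section 2, NetDT runs in $O(nk)$ time. Let $\delta$ be the margin of the chosen rule. If $\delta>0$ and $k\ge82L/\delta^2$, where $L=O(\log(n/\epsilon))$, then NetDT returns $\widetilde N$ with probability at least $1-\epsilon$.*

**Proof.** Since $\delta\le1$, we have $\kappa\ge81/\delta^2$ and hence $2\tau<\delta$. By Lemma 6, accurate samples give correct answers. By (3), the full sample is inaccurate on some 4-set with probability at most $6\binom n4e^{-10L}\le\epsilon/2$.

Different searches reuse the same batches, so they are not independent. To handle this, consider the *ideal run*, in which all queries are exact. Its state before inserting $x$, including the top tree, depends only on $N$ and the taxon order. Run the search for $x$ from this fixed state, using the batches.

Given batches $1,\dots,j-1$, the node at step $j$ is fixed, and so are the at most 280 sets that this step may query. Batch $j$ is independent of the earlier batches. By (3), step $j$ is therefore faulty with conditional probability at most $280\cdot6e^{-10}<1/8$.

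The number of faulty steps is thus stochastically dominated by a binomial variable with parameters $L$ and $1/8$. By Hoeffding's inequality, it exceeds $L/4$ with probability at most $e^{-L/32}\le\epsilon/(2n)$.

By Lemma 5 and a union bound, with probability at least $1-\epsilon$ the full sample is accurate on all 4-sets and every search from an ideal state finds a hull edge. The next state does not depend on which hull edge is found. By induction, the actual run then passes through the ideal states and returns $\widetilde N$.

For the running time, root each gene tree arbitrarily and preprocess it in $O(n)$ time for constant-time lowest common ancestor queries [7]. Leaf distances and the four-point condition then give any of its quartets in constant time. A search costs $O(L\kappa)=O(k)$. By Theorem 1, there are $O(n)$ other queries, each costing $O(k)$. The remaining work is $O(n\log n)$, which is $O(nk)$ because $k\ge L$. ◀

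### 3.4 Theoretical and Practical Considerations

We can now state the improvement of Corollary 1 in [11].

▶ **Corollary 1.** *Let $N$ be a binary, semi-directed, level-1 network, with gene trees generated as in Section 2. Each of the following holds with running time $O(nk)$.*

*(a) Without the TOB, NetDT with $\epsilon=k^{-2}$ is a statistically consistent estimator of $\widetilde N$. This holds for generic parameters under the cut rule, and for all parameters without anomalous sets under the T3 rule.*

*(b) Without the TOB, if all cycles are safe, $O(\Delta^{-2}\log(n/\epsilon))$ gene trees suffice to recover $\widetilde N$ with probability at least $1-\epsilon$.*

*(c) With the TOB, at every parameter value, $O(\pi^{-2}\log(n/\epsilon))$ gene trees suffice to recover $\widetilde N$ with probability at least $1-\epsilon$.*

**Proof.** For (a), $L=O(\log(nk))$, so Theorem 2 applies for all large $k$. By the Borel–Cantelli lemma, the output is almost surely correct for all large $k$. Part (b) follows from Theorem 2 and (2).

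For (c), take one taxon from each block of a large cycle of length $m$. Run NetDT on the subnetwork on these taxa, with the T3 rule and error bound $\epsilon/n$. Its treelike sets meet four non-hybrid blocks, so Lemma 2(a,b) gives $g(Q)=1-z_{jl}\ge\pi$. The margin is therefore at least $\pi$. After one shared preprocessing step, each run costs $O(mk)$, and the cycle lengths sum to $O(n)$. ◀

Part (c) is the setting of NetCS. It saves a factor of $\log n$ in time and gives a finite-sample guarantee for hybrid detection, for which Theorem 1 in [11] is only asymptotic.

NetDT has not been implemented, and its constants are not optimized. The guarantees do not cover gene tree estimation error, missing taxa, or networks of higher level.

## 4 Sample Complexity Results

### 4.1 Resolving Anomalous Quartets

When some cycle is unsafe, neither margin need be positive. A single qCF vector can come from both a cyclic set and an exposed set (Proposition 9 in [2]). We show that a fifth taxon resolves the ambiguity whenever the cycle is large. Five-taxon inference rules are used for other purposes in [1, 14]. Ours rests on the fact that two consecutive arcs of a cycle cannot both be anomalous.

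▶ **Lemma 7.** *Let $h,h'\in P_0$ be distinct, and let $a\in P_i$, $b\in P_j$, $c\in P_l$ with $0<i<j<l$. Then at least one of $g(\{h,h',a,b\})$ and $g(\{h,h',b,c\})$ is at least $1-e^{-f}$.*

**Proof.** Put $\eta=\lambda(1-z_{ij})-(1-\lambda)(1-z_{jl})$. Using $z_{1i}\le1$ and $z_{j,m-1}\le z_{jl}$ in Lemma 2(c) gives
$$\theta_{ij}\le1+(1-\lambda)\eta .$$
Using $z_{1j}\le z_{ij}$ and $z_{l,m-1}\le1$ gives
$$\theta_{jl}\le1-\lambda\eta .$$
One of these bounds is at most 1. The cut edge at $u_0$ is internal, so $t\ge f$, and the claim follows. ◀

▶ **Definition 1** (Witness). *Let $Q$ be a 4-set. A taxon $y\notin Q$ is a* witness *for a pair $\{h,h'\}\subset Q$ if the other three taxa of $Q\cup\{y\}$ can be named $a,b,c$ so that:*

1. *the calls on $\{h,a,b,c\}$ and $\{h',a,b,c\}$ are $-hb|ac$ and $-h'b|ac$;*
2. *the call on $\{h,h',a,b\}$ is $+hh'|ab$;*
3. *the call on $\{h,h',a,c\}$ is $+hh'|ac$, $-hh'|ac$, or $0$.*

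▶ **Lemma 8.** *Suppose that all triangles are safe, $2\tau<\Delta$, and the sample is accurate on every 4-set.*

*(a) If $\{h,h'\}\subset Q$ has a witness, then $Q$ is treelike and its displayed quartet pairs $h$ with $h'$.*

*(b) If $Q$ is treelike and its call is not positive, then some pair in $Q$ has a witness.*

**Proof.** Since $\pi\ge\Delta>2\tau$, Lemma 6(a,b) applies throughout.

(a) We show that every displayed tree induces the split $hh'|abc$. By condition 2, every displayed tree displays $hh'|ab$. Suppose that one of the sets in condition 1 is treelike, say $\{h,a,b,c\}$. Then every displayed tree also displays $hb|ac$. Relative to this quartet, $hh'|ab$ places $h'$ on the pendant edge of $h$, as required.

Otherwise both sets are cyclic on the median blob of $a,b,c$. Both $h$ and $h'$ lie on the arc between $a$ and $c$ that avoids $b$. If they share a block, we are done. If not, the five taxa lie in five different blocks. Since $\{h,h',a,b\}$ is treelike and $\{h,a,b,c\}$ is cyclic, $c$ lies in the hybrid block. Then $\{h,h',a,c\}$ is cyclic with $h,h'$ adjacent. Its call is negative and names a quartet other than $hh'|ac$, contradicting condition 3.

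(b) Here $g(Q)\le2\tau<1-e^{-f}$, so $Q$ is exposed on an unsafe cycle. This cycle is large. Let $h,h'$ be the taxa of $Q$ in its hybrid block, and take $y$ from a block that $Q$ misses. Name the other three taxa $a,b,c$ in their order along the cycle. Conditions 1 and 3 hold by Lemma 6. By Lemmas 6 and 7, condition 2 holds after exchanging the names $a$ and $c$ if necessary. This exchange does not affect conditions 1 and 3. ◀

▶ **Theorem 3.** *Assume the model of Section 2, and suppose that every triangle of $N$ is safe, as holds if $N$ has no triangles. There is an $O(n^2k\log n)$-time algorithm, given only the gene trees and $\epsilon$, that returns $\widetilde N$ with probability at least $1-\epsilon$ whenever*
$$k>8\Delta^{-2}\ln(n^4/\epsilon).$$
*No genericity assumption is needed, and large cycles may produce anomalous sets.*

**Proof.** Make all calls from the full sample with $\tau=\sqrt{(2/k)\ln(n^4/\epsilon)}$, so that $2\tau<\Delta$. By (3), the sample is accurate on all 4-sets with probability at least $1-\epsilon$. Assume that it is.

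Answer a query on $Q$ as follows. On call $+s$, return $\{s\}$. Otherwise, try all pairs in $Q$ and all $y\notin Q$. If some pair has a witness, return the quartet that keeps this pair together. If none does, $Q$ is cyclic by Lemma 8(b). Its call is then some $-s$, and we return the other two quartets.

By Lemmas 6 and 8, all answers are correct. Each takes $O(nk)$ time, and the algorithm of Theorem 1 asks for $O(n\log n)$ of them. ◀

Taking $\epsilon=k^{-2}$ gives consistency. Running the same procedure on expected qCFs with small $\tau$ shows that, among triangle-free level-1 networks, qCFs determine $\widetilde N$ at *every* parameter value. Theorem 4 in [6] allows triangles but is generic. Some condition on triangles is unavoidable, because a four-taxon network with a triangle can have qCFs $(1/3,1/3,1/3)$ [2, 6], which reveal nothing about its split.

### 4.2 A Matching Lower Bound

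▶ **Theorem 4.** *Let $n\ge4$, $0<f\le1$, $0<\gamma\le1/2$, and $0<\epsilon\le1/2$, and put $M=\lfloor(n-1)/3\rfloor$. Consider the triangle-free level-1 networks on $n$ taxa that obey the bounds $f,\gamma$, have only safe cycles, and satisfy $\pi=\delta_{\rm T3}=\Delta$. Suppose that an estimator, given the TOB and $k$ gene tree topologies, recovers $\widetilde N$ with probability at least $1-\epsilon$ on each such network. Then*
$$k\ge\frac1{9\Delta^2}\ln\frac M{8\epsilon}.$$

**Proof.** Take a rooted binary tree with $n-2M$ leaves and all edges of length $\Lambda\ge f$. Replace $M$ of its leaves by copies of the following gadget. The gadget is a 4-cycle $u_0,u_1,u_2,u_3$ attached to the tree at $u_3$. It has a taxon $h$ at the hybrid $u_0$ and taxa $a,b$ at $u_1,u_2$. The edges $u_1u_2$ and $u_2u_3$ have length $f$, and $\lambda=\gamma$.

One bit per gadget decides whether $a$ and $b$ are exchanged. By Lemma 2, the resulting $2^M$ networks belong to the stated class. They share a TOB and have distinct reduced networks.

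Let $\Lambda\to\infty$. With probability tending to 1, all lineages entering an edge of the original tree coalesce within it. In the limit, a gene tree is therefore equivalent to $M$ independent rooted triples, one per gadget. The sample space is finite, so the estimator keeps its guarantee in this limit.

By Lemma 2(a), applied with a taxon outside the gadget, each triple has distribution
$$\big(q+\Delta,\ q,\ 1-2q-\Delta\big)\quad\text{or}\quad\big(q,\ q+\Delta,\ 1-2q-\Delta\big),\qquad q=e^{-f}/3,$$
according to its bit. The Kullback–Leibler divergence between these distributions is
$$\Delta\ln(1+\Delta/q)\le\Delta^2/q\le9\Delta^2.$$

Choose the bits independently and uniformly. The Bretagnolle–Huber inequality [18, Chapter 2] states that any test between two equally likely distributions with divergence $K$ errs with probability at least $e^{-K}/4$. The least error probability $\beta$ for one bit therefore satisfies $\beta\ge e^{-9k\Delta^2}/4$.

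The posterior factors over the gadgets, so no estimator recovers all bits with probability greater than $(1-\beta)^M\le e^{-M\beta}$. Hence $M\beta\le-\ln(1-\epsilon)\le2\epsilon$, which rearranges to the claim. ◀

For $n\ge16$, the bound is $\Omega(\Delta^{-2}\log(n/\epsilon))$. Within the parameter range of Theorem 4, it matches Corollary 1(b,c) and Theorem 3 up to a constant. If $\gamma\le1/3$, the constructed networks also have $\delta_{\rm cut}=\Delta$, so it matches Theorem 2 under either rule.

## 5 Conclusions

Dai and Molloy showed that level-1 blob reconstruction is easy once the tree of blobs is known. For generic parameters and error-free gene trees, the tree of blobs need not be known. The whole reduced network can be recovered in time linear in the input. When all cycles are safe, supplying the tree of blobs does not even lower the worst-case number of genes by more than a constant factor, in the range covered by Theorem 4.

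Two questions remain open. For triangle-free networks with anomalous quartets, we attain the optimal sample bound only in $O(n^2k\log n)$ time, and we do not know whether linear time is possible. It also remains to be seen whether maintaining a displayed tree helps on estimated gene trees, where the experiments of [11] found TOB error to be so damaging.

## References

1. E. S. Allman, H. Baños, J. D. Mitchell, and J. A. Rhodes. TINNiK: inference of the tree of blobs of a species network under the coalescent model. *Algorithms for Molecular Biology*, 19:23, 2024.
2. E. S. Allman, H. Baños, and J. A. Rhodes. NANUQ: a method for inferring species networks from gene trees under the coalescent model. *Algorithms for Molecular Biology*, 14:24, 2019. arXiv:1905.07050.
3. E. S. Allman, H. Baños, J. A. Rhodes, and K. Wicke. NANUQ+: a divide-and-conquer approach to network estimation. *Algorithms for Molecular Biology*, 20:14, 2025.
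4. S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, 1(2):243–264, 2005. arXiv:cs/0310065.
5. C. Ané, J. Fogg, E. S. Allman, H. Baños, and J. A. Rhodes. Anomalous networks under the multispecies coalescent: theory and prevalence. *Journal of Mathematical Biology*, 88:29, 2024.
6. H. Baños. Identifying species network features from gene tree quartets under the coalescent model. *Bulletin of Mathematical Biology*, 81(2):494–534, 2019.
7. M. A. Bender and M. Farach-Colton. The LCA problem revisited. In *LATIN*, 2000.
8. G. S. Brodal, R. Fagerberg, C. N. S. Pedersen, and A. Östlin. The complexity of constructing evolutionary trees using experiments. In *ICALP*, 2001.
9. D. G. Brown and J. Truszkowski. Fast error-tolerant quartet phylogeny algorithms. arXiv:1010.1866, 2010.
10. J. Dai, Y. Han, and E. K. Molloy. Quartet-based species tree methods enable fast and consistent tree of blobs reconstruction under the network multispecies coalescent. *bioRxiv*, 2025. doi:10.1101/2025.11.05.686850.
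11. J. Dai and E. K. Molloy. Is level-1 blob reconstruction under the network multispecies coalescent easy? In *WABI*, 2026. doi:10.4230/LIPIcs.WABI.2026.1.
12. U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.
13. M. Frohn, N. Holtgrefe, L. van Iersel, M. Jones, and S. Kelk. Reconstructing semi-directed level-1 networks using few quarnets. *Journal of Computer and System Sciences*, 152:103655, 2025.
14. M. Frohn, N. Holtgrefe, L. van Iersel, M. Jones, and S. Kelk. Bounds on the sequence length sufficient to reconstruct binary level-1 phylogenetic networks under the CFN model. arXiv:2511.22736, 2025.
15. J. A. Rhodes, E. S. Allman, C. Ané, and H. Baños. Statistical inference of the tree of blobs of a phylogenetic network from quartet concordance factors. *bioRxiv*, 2026. doi:10.64898/2026.05.28.728501.
16. S. Shekhar, S. Roch, and S. Mirarab. Species tree estimation using ASTRAL: how many genes are enough? *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 15(5):1738–1747, 2017.
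17. C. Solís-Lemus and C. Ané. Inferring phylogenetic networks with maximum pseudolikelihood under incomplete lineage sorting. *PLOS Genetics*, 12(3), 2016.
18. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
19. Y. Yu, J. H. Degnan, and L. Nakhleh. The probability of a gene tree topology within a phylogenetic network with applications to hybridization detection. *PLOS Genetics*, 8(4), 2012.

## A Supplemental Methods

**Proof of Lemma 1.** The cyclic sets are those with two displayed quartets. Two cyclic sets sharing three taxa lie on the same cycle, namely the median blob of those taxa. Conversely, any two cyclic sets in $R$ on the same cycle are joined by a sequence of such sets, each obtained by exchanging one taxon. This groups the cyclic sets by visible cycle.

Fix a visible cycle $C$. Two taxa of $R$ lie in different blocks exactly when some set in $R$ cyclic on $C$ contains both. This gives the partition.

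If $R$ meets four blocks, the non-displayed quartet of a cyclic set gives their circular order, and its displayed quartets describe the two choices at $C$. If $R$ meets at least five blocks, $P_0$ is the only block meeting every set in $R$ cyclic on $C$. For $h\in P_0$, the non-displayed quartet on a cyclic set $\{h,a,b,c\}$ shows which of $a,b,c$ lies between the other two. This gives the order of the remaining blocks up to reversal, and hence both choices at $C$.

A choice at every visible cycle now fixes all quartets on $R$, and therefore fixes $D|_R$. For $|R|\le8$, the whole computation has bounded size. ◀

**Proof of Lemma 2.** Trace the four lineages through the rooted network, processing populations from the leaves upward. The first coalescence determines the gene quartet. If three lineages enter one population before any coalescence, they are exchangeable from then on, and the three quartets are equally likely.

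Suppose that no non-hybrid block of a cycle contains two of the four taxa. Condition on the lineages from $P_0$ reaching $u_0$ uncoalesced, and on the parents they choose there. The lineages then move along the cycle as on a species tree. Cycles in the other blocks carry at most one lineage, or at least three that have already met, so they have no effect. The tree formula therefore applies: an internal path of length $d$ gives probability $1-\frac23e^{-d}$ to the matching quartet and $\frac13e^{-d}$ to each other quartet.

(a) With probability $\lambda$, the tree is $ha|bc$ with $e^{-d}=z_{ij}$. Otherwise it is $hc|ab$ with $e^{-d}=z_{jl}$. Averaging gives the claim.

(b) If $Q$ meets four non-hybrid blocks, the tree formula gives equal non-displayed qCFs and $g(Q)=1-z_{jl}\ge1-e^{-f}$. Otherwise a cut edge separates $Q$ as $ab|cd$. If the root subdivides this edge, the pairs meet only at the root, and they both fail to coalesce earlier with probability at most $e^{-f}$. The claim follows.

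We may thus assume that $a,b$ lie below the cut edge. If uncoalesced, they are exchangeable after entering it, which gives the equality of the non-displayed qCFs.

Now let $Q$ be non-exposed. Above the cut edge, $a$ and $b$ can be parted only at a hybrid. If this happens before they meet $c$ or $d$, then $c,d\notin P_0$, so $c$ and $d$ share a block of that cycle. Hence $c,d$ are together whenever they are on the cycle, and $a,b$ are together again when they leave it.

It follows that a coalescence occurring before three lineages have met joins $a$ with $b$ or $c$ with $d$. Thus $g(Q)$ equals the probability of such a coalescence. The cut edge alone makes this probability at least $1-e^{-f}$.

(c) Write $Q=\{h,h',a,b\}$ with $h,h'\in P_0$, and let $q$ be the common non-displayed qCF, so that $1-g(Q)=3q$. A non-displayed quartet requires $h,h'$ to reach $u_0$ uncoalesced, which has probability at most $e^{-t}$. Condition on this event.

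- With probability $\lambda^2$, both lineages move to $u_1$, and the conditional value of $3q$ is at most $z_{1i}$.
- With probability $(1-\lambda)^2$, both move to $u_{m-1}$, and it is at most $z_{j,m-1}$.
- With probability $2\lambda(1-\lambda)$, they separate. Then $hh'|ab$ has probability $z_{ij}/3$, so the conditional value of $3q$ is $(3-z_{ij})/2$.

Summing gives $1-g(Q)\le e^{-t}\theta_{ij}$. Finally, $\theta_{ij}\le1+\lambda(1-\lambda)\le5/4$. ◀
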